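\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\gen}{\epsilon_{gen}}

\title{A Short Proof of Stability for Federated Learning:\\ Local Variance Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A federated learning algorithm generalizes well when its output reacts little to any single training sample. Sun, Niu and Wei bounded this reaction for FedAvg, SCAFFOLD and FedProx by three terms, which measure data heterogeneity, the population gradient along the trajectory, and the local gradient variance. In this paper, we prove their theorem from one elementary lemma. We follow a single run and track the standard deviation of each iterate as a function of one sample. Each algorithm then takes a few lines. The argument shows that the variance term alone is enough, so the resulting bounds are stronger than the original ones. The generalization bounds for convex and non-convex losses follow without any analysis of client drift or convergence.
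\end{abstract}

\section{Introduction}

In federated learning, clients with different data distributions train a common model by alternating local optimization with averaging at a server. FedAvg \cite{FedAvg} takes local stochastic gradient descent (SGD) steps, SCAFFOLD \cite{SCAFFOLD} adds a correction to those steps, and FedProx \cite{FedProx} replaces them by a proximal step. All three work on training data, and one would like to know how far their training loss can be from their loss on new data.

Sun, Niu and Wei \cite{SNW} answered this question through stability. Their main theorem \cite[Theorem 2]{SNW} bounds the expected change of the final model when one sample is redrawn, for smooth convex losses. The proof compares two runs and separates the steps that meet the redrawn sample from those that do not. A step that meets it is charged the full norm of a gradient. Estimating this norm requires a heterogeneity bound and, for each algorithm, a client-drift bound and a gradient bound. The proof has nine lemmas, and its non-convex counterpart \cite[Theorem 4]{SNW} has seven more. Convergence theorems from the literature are then used to obtain explicit rates.

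It is tempting to charge only the fluctuation of the gradient, because the old and new samples have the same distribution. The obstacle is that samples are reused. A variance assumption controls the gradient of a sample's loss at a \emph{fixed} model, whereas the current model already depends on that sample. (The original proof applies the assumption at such models without addressing this point, for instance in \cite[Lemmas 4 and 5]{SNW}.) Our observation is that the \emph{average of the model over that one sample} does not depend on it. The variance assumption is valid at this average, and the distance to the average is exactly the standard deviation that we track. The recursion therefore closes with no error term.

\subsection{Related work}

\paragraph{Stability of centralized learning.}
The passage from stability to generalization is classical \cite{BE02,SSSS10}. Hardt, Recht and Singer \cite{HRS16} propagate a perturbation through non-expansive gradient steps, and we owe this scheme to them. Bounds involving the gradient variance were obtained for a single pass in \cite{KL18} and for non-convex losses in \cite{ZLZ18}, while \cite{LY20} gives bounds in terms of the training loss. The work closest to ours in purpose is that of Vary, Farghly, Kuzborskij and Rebeschini \cite{VFKR26}, who treat the dependence caused by data reuse under a covariance assumption. They compare two runs in mean square and control the dependence by smoothness. This leaves an extra term, which they absorb using strict contraction and a sufficiently large sample size. Our recursion needs neither. The variance in one coordinate, and its expression through an independent copy, are familiar from the Efron--Stein inequality \cite{ES81}.

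\paragraph{Stability of federated learning.}
Lei, Sun and Liu \cite{LSL23} bound the stability of local SGD on a shared dataset by the training loss. Le Bars et al.\ \cite{LeBars23} recover the bounds of \cite{HRS16}, in terms of the Lipschitz constant, for decentralized SGD. Bounds of these two kinds do not imply the theorem of \cite{SNW}, whose right-hand side can vanish while the loss and the Lipschitz constant are positive. The bound of Zeng et al.\ \cite{Zeng24} contains both a variance term and a heterogeneity term. A stability recursion driven by the local variance appears in the analysis of relaxed initialization by Shen, Sun and Tao \cite{SST26}. We know of no earlier proof of the theorem of \cite{SNW} other than the original. Table \ref{tab:comparison} compares the nearest results.

\begin{table}[t]
\centering
\caption{Stability bounds for smooth losses. The notation is defined in Sections \ref{sec:formulation} and \ref{sec:main}.}
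\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Algorithms & Quantity driving the bound \\
\midrule
\cite{HRS16} & SGD & Lipschitz constant $L$ \\
\cite{LSL23} & Local SGD on a shared dataset & Training loss \\
\cite{VFKR26} & Contractive preconditioned SGD & Gradient covariance \\
\cite{SNW} & FedAvg, SCAFFOLD, FedProx & $2LD_i+\E\|\nabla R(\theta_t)\|+\sigma$ \\
This paper & FedAvg, SCAFFOLD, FedProx & $\sigma$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

(1) We prove all three parts of \cite[Theorem 2]{SNW} from a single lemma, with a smaller constant and without the heterogeneity and gradient terms (Section \ref{sec:convex}; the whole proof is Appendix \ref{apx:convex}). (2) The same lemma gives the non-convex bounds of \cite[Theorem 4]{SNW}, with only their variance terms and with no logarithmic factors (Section \ref{sec:nonconvex}). (3) We show that our convex stability bounds for FedAvg and FedProx are sharp up to a factor $\sqrt2$ (Section \ref{sec:examples}).

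\paragraph{Notations.}
The norm $\|\cdot\|$ is Euclidean and $[m]=\{1,\dots,m\}$. The index $i$ is reserved for the client whose sample is redrawn, and $h$ denotes an arbitrary client. Rounds are indexed by $t$ and local steps by $k$. An expectation without a subscript is over all randomness. Empty sums are zero.

\section{Problem Formulation}\label{sec:formulation}

The setting is that of \cite{SNW}. Client $h\in[m]$ holds samples $\cS_h=(z_{h,1},\dots,z_{h,n_h})$ drawn from a distribution $P_h$. All $n=\sum_h n_h$ samples are independent, and together they form the dataset $\cS$. Put $p_h=n_h/n$. For a loss $l$ and a model $\theta\in\mathbb{R}^d$, the local risks are
\[
R_h(\theta)=\E_{z\sim P_h}\,l(\theta;z),\qquad
\hat R_{\cS_h}(\theta)=\frac1{n_h}\sum_{j=1}^{n_h}l(\theta;z_{h,j}).
\]
The global risks are $R=\sum_hp_hR_h$ and $\hat R_{\cS}=\sum_hp_h\hat R_{\cS_h}$. As usual, the losses are taken to be measurable and integrable.

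\section{Generalization and Stability}\label{sec:stability}

A randomized algorithm $\cA$ with output $\cA(\cS)$ has generalization error
\[
\gen=\E\big[R(\cA(\cS))-\hat R_{\cS}(\cA(\cS))\big].
\]

\begin{definition}
For $i\in[m]$ and $j\in[n_i]$, the neighboring dataset $\cS^{(i,j)}$ is obtained from $\cS$ by replacing $z_{i,j}$ with an independent draw $z'_{i,j}\sim P_i$. The runs on $\cS$ and $\cS^{(i,j)}$ share their initialization and internal randomness.
\end{definition}

The following fact is standard \cite{BE02,SSSS10}. Its proof is recalled in Appendix \ref{apx:gen}.

\begin{theorem}\label{thm:gen}
If every $l(\cdot;z)$ is $L$-Lipschitz, then
$|\gen|\le L\max_{i,j}\E\|\cA(\cS)-\cA(\cS^{(i,j)})\|$.
\end{theorem}

\section{Summary of Federated Learning Algorithms}\label{sec:algorithms}

A \emph{sampled gradient} of client $h$ is a map
\[
g_h(\theta)=\sum_{j=1}^{n_h}w_j\nabla l(\theta;z_{h,j}),
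\qquad w_j\ge0,\quad \sum_jw_j=1,\quad \E w_j=\frac1{n_h}.
\]
Each occurrence of $g_h$ below may have its own weights. The collection of all weights is independent of the data, but its members may depend on one another in any way. This includes the uniform sampling of \cite{SNW}, as well as mini-batches, random reshuffling and the full gradient $\nabla\hat R_{\cS_h}$.

Training starts at a fixed $\theta_0$; an independent random initialization reduces to this case by conditioning. In round $t=0,\dots,T-1$, client $h$ turns $\theta_t$ into a local model $\theta^h_{t+1}$, and the server forms $\theta_{t+1}=\sum_hp_h\theta^h_{t+1}$. We use the local rules of \cite[Section 4]{SNW}. The first two start at $\theta_{h,0}=\theta_t$ and return $\theta^h_{t+1}=\theta_{h,K_h}$.
\begin{itemize}
\item FedAvg:
\begin{equation}\label{eq:fedavg}
\theta_{h,k+1}=\theta_{h,k}-\alpha_{h,k}\,g_h(\theta_{h,k}).
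\end{equation}
\item SCAFFOLD, with $g(\theta_t)=\sum_{r=1}^m p_rg_r(\theta_t)$:
\begin{equation}\label{eq:scaffold}
\theta_{h,k+1}=\theta_{h,k}-\alpha_{h,k}\big(g_h(\theta_{h,k})-g_h(\theta_t)+g(\theta_t)\big).
\end{equation}
\item FedProx:
\begin{equation}\label{eq:fedprox}
\theta^h_{t+1}=\arg\min_\theta\ \hat R_{\cS_h}(\theta)+\frac1{2\eta_{h,t}}\|\theta-\theta_t\|^2 .
\end{equation}
\end{itemize}
The stepsizes $\alpha_{h,k}\ge0$ and $\eta_{h,t}>0$ are deterministic. The former may also depend on $t$, which we suppress. For round $t$ we write
\[
\tilde\alpha_{h,t}=\sum_{k=0}^{K_h-1}\alpha_{h,k},\qquad
\hat\alpha_t=\sum_{h=1}^mp_h\tilde\alpha_{h,t}.
\]

\section{Main Results}\label{sec:main}

We work under the assumptions of \cite{SNW}. Proofs are in Appendices \ref{apx:convex} and \ref{apx:nonconvex}.

\begin{assumption}\label{as:lip}
Every $l(\cdot;z)$ is $L$-Lipschitz.
\end{assumption}

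\begin{assumption}\label{as:var}
For every $h$ and every fixed $\theta$, we have $\E_{z\sim P_h}\|\nabla l(\theta;z)-\nabla R_h(\theta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $\nabla l(\cdot;z)$ is $\beta$-Lipschitz, where $\beta>0$.
\end{assumption}

\subsection{Convex loss functions}\label{sec:convex}

\begin{assumption}\label{as:convex}
Every $l(\cdot;z)$ is convex.
\end{assumption}

\begin{theorem}\label{thm:convex}
Let Assumptions \ref{as:lip}--\ref{as:convex} hold, and let all $\alpha_{h,k}\le2/\beta$. Let $\theta_T$ and $\theta'_T$ be the outputs on $\cS$ and $\cS^{(i,j)}$. Put $\gamma^1_t=2\tilde\alpha_{i,t}+\hat\alpha_t$ and $\Gamma_t=\exp\big(2\beta\sum_{r=t+1}^{T-1}\hat\alpha_r\big)$. Then
\[
\E\|\theta_T-\theta'_T\|\le\frac{\sqrt2\,\sigma}{n}\sum_{t=0}^{T-1}
\begin{cases}
\tilde\alpha_{i,t}&\text{for FedAvg},\\
\Gamma_t\gamma^1_t&\text{for SCAFFOLD},\\
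\eta_{i,t}&\text{for FedProx}.
\end{cases}
\]
\end{theorem}

Replacing $\sqrt2$ by $2$ and adding nonnegative terms gives the theorem of Sun, Niu and Wei. In its statement, $D_i$ is the total variation distance between $P_i$ and $\sum_hp_hP_h$.

\begin{corollary}[{\cite[Theorem 2]{SNW}}]\label{cor:snw}
In the setting of Theorem \ref{thm:convex}, with $\gamma^2_t=\gamma^1_t+\beta\tilde\alpha_{i,t}^2$,
\[
\E\|\theta_T-\theta'_T\|\le\frac2n\sum_{t=0}^{T-1}
\begin{cases}
\tilde\alpha_{i,t}(1+\beta\tilde\alpha_{i,t})\big(2LD_i+\E\|\nabla R(\theta_t)\|+\sigma\big)&\text{for FedAvg},\\[2pt]
\Gamma_t\big(2LD_i\gamma^1_t+\gamma^2_t\,\E\|\nabla R(\theta_t)\|+\sigma\gamma^2_t\big)&\text{for SCAFFOLD},\\[2pt]
\eta_{i,t}(1+\beta\eta_{i,t})\big(2LD_i+\E\|\nabla R(\theta_t)\|+\sigma\big)&\text{for FedProx}.
\end{cases}
\]
\end{corollary}

\begin{remark}
Two details of the hypotheses in \cite{SNW} need comment.

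(a) The stepsize condition there is $\alpha_{h,k}\le1/\beta$. It appears in the supporting lemmas but is omitted from the statement of the theorem. Our condition is weaker, and Section \ref{sec:examples} shows that Corollary \ref{cor:snw} can fail for any constant stepsize above $2/\beta$.

(b) The variance assumption there is printed with center $\nabla R_{\cS_i}$ and is used with center $\nabla R_i$, as in Assumption \ref{as:var}. Corollary \ref{cor:snw} also holds if the center is read as the empirical gradient, provided all $n_h\ge2$ (for a client with one sample that reading is vacuous). Indeed, empirical centering multiplies the variance by $1-1/n_h\ge1/2$. Assumption \ref{as:var} then holds with $\sqrt2\sigma$, and the factor $\sqrt2\sigma$ in Theorem \ref{thm:convex} becomes $2\sigma$.
\end{remark}

Theorems \ref{thm:gen} and \ref{thm:convex} give explicit rates at once.

\begin{corollary}\label{cor:gen}
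In the setting of Theorem \ref{thm:convex}, FedAvg with all $\tilde\alpha_{h,t}\le a$ and FedProx with all $\eta_{h,t}\le a$ satisfy
\[
|\gen|\le\sqrt2\,aL\sigma\,\frac Tn .
\]
SCAFFOLD with all $\tilde\alpha_{h,t}\le c/(2\beta(t+1))$, where $c>0$, satisfies
\[
|\gen|\le\frac{3(1+c)L\sigma}{\sqrt2\,\beta}\,\frac{T^c}{n}.
\]
\end{corollary}

These bounds imply \cite[Corollaries 1 and 2]{SNW}; the SCAFFOLD stepsizes in the first of those correspond to $c=1/12$. The convergence estimates of \cite[Theorem 3]{SNW} serve there to control the terms $\E\|\nabla R(\theta_t)\|$. Since these terms are absent from Theorem \ref{thm:convex}, we neither use nor reprove those estimates.

\subsection{Non-convex losses}\label{sec:nonconvex}

Call the loss \emph{$\mu$-weakly convex} if $l(\cdot;z)+\frac\mu2\|\cdot\|^2$ is convex for every $z$. Assumption \ref{as:convex} is the case $\mu=0$, and Assumption \ref{as:smooth} always allows $\mu=\beta$.

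\begin{theorem}\label{thm:nonconvex}
Let Assumptions \ref{as:lip}--\ref{as:smooth} hold. If all $\tilde\alpha_{h,t}\le1/(24\beta(t+1))$, then
\[
|\gen|\le\frac{\sqrt2\,L\sigma}{\beta n}
\begin{cases}
(eT)^{1/24}&\text{for FedAvg},\\
(eT)^{1/8}&\text{for SCAFFOLD}.
\end{cases}
\]
For FedProx, let the loss be $\mu$-weakly convex with $\mu>0$. Suppose that all $\mu\eta_{h,t}\le\min\{\delta,c/t\}$, where $0<\delta<1$, $c>0$ and $c/0=\infty$. Then
\[
|\gen|\le C_{c,\delta}\,\frac{L\sigma}{\mu}\,\frac{T^c}{n},
\]
with a constant $C_{c,\delta}$ that depends only on $c$ and $\delta$.
\end{theorem}

The first stepsize condition includes the choice $K_h=K$, $\alpha_{h,k}\le1/(24\beta K(t+1))$ of \cite[Theorem 4]{SNW}. The FedProx condition follows the precise version of that theorem in \cite[Appendix D.3]{SNW}; with $\mu=\beta$ it asks nothing more of the loss than smoothness. Each bound in \cite[Theorem 4]{SNW} is a sum of nonnegative terms, and ours is its variance term without the logarithmic factor. Theorem \ref{thm:nonconvex} therefore implies all three.

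\section{Examples}\label{sec:examples}

Two one-dimensional problems can be solved exactly. In both, the signs $\pm$ are equally likely.

\paragraph{Sharpness.}
Let $l(\theta;z)=z\theta$, with $z=a_h\pm\sigma$ at client $h$. The gradients do not depend on $\theta$, and $\E|z_{i,j}-z'_{i,j}|=\sigma$. Hence $\E|\theta_T-\theta'_T|$ equals $\frac\sigma n\sum_t\tilde\alpha_{i,t}$ for FedAvg and $\frac\sigma n\sum_t\eta_{i,t}$ for FedProx. These values match Theorem \ref{thm:convex} up to $\sqrt2$. They are the same whether the clients have identical distributions or disjoint supports.

\paragraph{The stepsize range.}
Let $m=n=T=1$, $\theta_0=0$, $z=\pm\sigma$ and $l(\theta;z)=H(\theta-z)$, where $H'(u)=\max\{-1,\min\{1,u\}\}$. All four assumptions hold with $L=\beta=1$, and $D_1=0$, $\nabla R(\theta_0)=0$. Both FedAvg and SCAFFOLD reduce to gradient descent. Take $K$ steps of size $\alpha>2$ and choose $\sigma=(\alpha-1)^{-K}$. The iterates stay within distance $1$ of $z$, so $\theta_1=(1-(1-\alpha)^K)z$ and
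\[
\E|\theta_1-\theta'_1|\ge\big((\alpha-1)^K-1\big)\sigma .
\]
For fixed $\alpha$, the corresponding bounds in Corollary \ref{cor:snw} are $\mathcal{O}(K^2\sigma)$, so they fail for large $K$.

\section{Conclusion}

Tracking the standard deviation of the model with respect to one sample proves the stability and generalization bounds of \cite{SNW} from a single lemma, and shows that their variance terms suffice. This does not make heterogeneity harmless. It can increase the number of rounds needed to reach a given training loss, and the bounds grow with the number of rounds. Our results are thus compatible with the experiments of \cite{SNW}, which compare models at equal training loss.

\begin{thebibliography}{99}

\bibitem{SNW}
Z.~Sun, X.~Niu and E.~Wei.
Understanding generalization of federated learning via stability: Heterogeneity matters.
In \emph{AISTATS}, PMLR 238:676--684, 2024. Numbered references are to arXiv:2306.03824, June 2023.

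\bibitem{FedAvg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{AISTATS}, 2017.

\bibitem{SCAFFOLD}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning.
In \emph{ICML}, 2020.

\bibitem{FedProx}
T.~Li, A.~K. Sahu, M.~Zaheer, M.~Sanjabi, A.~Talwalkar and V.~Smith.
Federated optimization in heterogeneous networks.
In \emph{MLSys}, 2020.

\bibitem{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{SSSS10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan.
Learnability, stability and uniform convergence.
\emph{Journal of Machine Learning Research}, 11:2635--2670, 2010.

\bibitem{HRS16}
M.~Hardt, B.~Recht and Y.~Singer.
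Train faster, generalize better: Stability of stochastic gradient descent.
In \emph{ICML}, 2016.

\bibitem{KL18}
I.~Kuzborskij and C.~H. Lampert.
Data-dependent stability of stochastic gradient descent.
In \emph{ICML}, 2018.

\bibitem{ZLZ18}
Y.~Zhou, Y.~Liang and H.~Zhang.
Generalization error bounds with probabilistic guarantee for SGD in nonconvex optimization.
arXiv:1802.06903, 2018.

\bibitem{LY20}
Y.~Lei and Y.~Ying.
Fine-grained analysis of stability and generalization for stochastic gradient descent.
In \emph{ICML}, 2020.

\bibitem{VFKR26}
S.~Vary, T.~Farghly, I.~Kuzborskij and P.~Rebeschini.
On-average stability of multipass preconditioned SGD and effective dimension.
arXiv:2603.11989, 2026.

\bibitem{ES81}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Annals of Statistics}, 9:586--596, 1981.

\bibitem{LSL23}
Y.~Lei, T.~Sun and M.~Liu.
Minibatch and local SGD: Algorithmic stability and linear speedup in generalization.
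arXiv:2310.01139, 2023.

\bibitem{LeBars23}
B.~Le Bars, A.~Bellet, M.~Tommasi, K.~Scaman and G.~Neglia.
Improved stability and generalization guarantees of the decentralized SGD algorithm.
arXiv:2306.02939, 2023.

\bibitem{Zeng24}
D.~Zeng, Z.~Wu, S.~Liu, Y.~Pan, X.~Tang and Z.~Xu.
Understanding generalization of federated learning: The trade-off between model stability and optimization.
arXiv:2411.16303, 2024.

\bibitem{SST26}
L.~Shen, Y.~Sun and D.~Tao.
Rethinking the personalized relaxed initialization in the federated learning: Consistency and generalization.
arXiv:2604.12768, 2026.

\bibitem{Browder67}
F.~E. Browder.
Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces.
\emph{Archive for Rational Mechanics and Analysis}, 24:82--90, 1967.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of Theorem \ref{thm:gen}}\label{apx:gen}

Independence gives $\E R_i(\cA(\cS))=\E\,l(\cA(\cS);z'_{i,j})$. Exchanging $z_{i,j}$ and $z'_{i,j}$ gives $\E\,l(\cA(\cS);z_{i,j})=\E\,l(\cA(\cS^{(i,j)});z'_{i,j})$. Since $p_i=n_i/n$,
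\[
\gen=\frac1n\sum_{i,j}\E\big[l(\cA(\cS);z'_{i,j})-l(\cA(\cS^{(i,j)});z'_{i,j})\big].
\]
Apply the Lipschitz condition to each of the $n$ terms. \qed

\section{Generalization Bounds for Convex Losses}\label{apx:convex}

Fix $(i,j)$ and write $z=z_{i,j}$. Let $\E_z$ average over $z\sim P_i$ with all other samples and all sampling weights held fixed. For a bounded random vector $X$ that is a function of the data and the weights, define
\[
\bar X=\E_zX,\qquad s(X)=\E\Big[\big(\E_z\|X-\bar X\|^2\big)^{1/2}\Big].
\]
Every iterate is bounded, because gradients have norm at most $L$ (for FedProx, see \eqref{eq:implicit}). By Minkowski's inequality $s$ is a seminorm, and it vanishes on vectors that do not depend on $z$.

Put $s_t=s(\theta_t)$. Given the variables held fixed, $\theta_T$ and $\theta'_T$ are independent and identically distributed, so $\E_{z,z'_{i,j}}\|\theta_T-\theta'_T\|^2=2\,\E_z\|\theta_T-\bar\theta_T\|^2$. By Cauchy--Schwarz and the seminorm property,
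\begin{equation}\label{eq:basic}
\E\|\theta_T-\theta'_T\|\le\sqrt2\,s_T,\qquad s_0=0,\qquad s_{t+1}\le\sum_hp_h\,s(\theta^h_{t+1}).
\end{equation}
It remains to bound $s_T$. Let $\nu_i=\sigma/n_i$ and $\nu_h=0$ for $h\ne i$, and note that $p_i\nu_i=\sigma/n$. We state the lemma for general $\mu$ so that it can be reused in Appendix \ref{apx:nonconvex}. Theorem \ref{thm:convex} needs only $\mu=0$.

\begin{lemma}\label{lem:key}
Let Assumptions \ref{as:lip}--\ref{as:smooth} hold, and let the loss be $\mu$-weakly convex with $\mu\ge0$. For every $X$ as above, every sampled gradient $g_h$ and every $0\le\alpha\le2/\beta$,
\begin{align}
s\big(g_h(X)\big)&\le\beta\,s(X)+\nu_h,\label{eq:grad}\\
s\big(X-\alpha g_h(X)\big)&\le(1+\mu\alpha)\,s(X)+\alpha\nu_h.\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Let $G$ be either of the maps $g_h$ and $\mathrm{id}-\alpha g_h$, and let $\lambda$ be a Lipschitz constant for $G$ that is valid for all data and weights. A variance is at most the corresponding second moment, and $\|G(X)-G(\bar X)\|\le\lambda\|X-\bar X\|$. Therefore
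\[
s\big(G(X)\big)\le s\big(G(X)-G(\bar X)\big)+s\big(G(\bar X)\big)\le\lambda\,s(X)+s\big(G(\bar X)\big).
\]
The point $\bar X$ does not depend on $z$. So $g_h(\bar X)$ depends on $z$ only when $h=i$, and then only through the term $w_j\nabla l(\bar X;z)$. Assumption \ref{as:var} applies at $\bar X$ and gives $s(g_i(\bar X))\le\sigma\,\E w_j=\nu_i$. Thus $s(G(\bar X))$ is at most $\nu_h$ for the first map and $\alpha\nu_h$ for the second.

Finally, $g_h=\nabla f$ for a $\beta$-smooth, $\mu$-weakly convex function $f$, so $\lambda=\beta$ works for the first map. If $f$ is $C^2$, the Jacobian $I-\alpha\nabla^2f$ of the second map is symmetric with eigenvalues in $[1-\alpha\beta,1+\mu\alpha]\subseteq[-1,1+\mu\alpha]$, so $\lambda=1+\mu\alpha$ works. For general $f$, apply this to its mollifications, which have the same $\beta$ and $\mu$ and whose gradients converge to $\nabla f$.
\end{proof}

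\subsection{Analysis for FedAvg under convex losses}

By \eqref{eq:fedavg} and \eqref{eq:step}, $s(\theta_{h,k+1})\le s(\theta_{h,k})+\alpha_{h,k}\nu_h$. Sum over $k$ and average over $h$ using \eqref{eq:basic} to get
\[
s_{t+1}\le s_t+\frac\sigma n\,\tilde\alpha_{i,t}.
\]
Summing over $t$ proves the FedAvg part of Theorem \ref{thm:convex}. \qed

\subsection{Analysis for SCAFFOLD under convex losses}

By \eqref{eq:grad}, $s(g_h(\theta_t))\le\beta s_t+\nu_h$, and hence $s(g(\theta_t))\le\beta s_t+\sigma/n$. By \eqref{eq:scaffold} and \eqref{eq:step},
\[
s(\theta_{h,k+1})\le s(\theta_{h,k})+\alpha_{h,k}\big(2\beta s_t+2\nu_h+\sigma/n\big).
\]
Sum over $k$ and average over $h$ to get
\[
s_{t+1}\le(1+2\beta\hat\alpha_t)s_t+\frac\sigma n\,(2\tilde\alpha_{i,t}+\hat\alpha_t)
\le e^{2\beta\hat\alpha_t}s_t+\frac\sigma n\,\gamma^1_t .
\]
Iterating gives $s_T\le\frac\sigma n\sum_t\Gamma_t\gamma^1_t$, which proves the SCAFFOLD part. \qed

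\subsection{Analysis for FedProx under convex losses}

Write $Y=\theta^h_{t+1}$, $\eta=\eta_{h,t}$ and $g_h=\nabla\hat R_{\cS_h}$. The optimality condition for \eqref{eq:fedprox} is
\begin{equation}\label{eq:implicit}
Y=\theta_t-\eta g_h(Y),\qquad\text{that is,}\qquad
(1+\beta\eta)Y=\theta_t+\beta\eta\big(Y-\beta^{-1}g_h(Y)\big).
\end{equation}
(The second form is classical in the study of non-expansive maps \cite{Browder67}.) Applying $s$ and using \eqref{eq:step} with $\alpha=1/\beta$ gives
\[
(1+\beta\eta)\,s(Y)\le s_t+\beta\eta\,s(Y)+\eta\nu_h .
\]
Thus $s(Y)\le s_t+\eta\nu_h$. Averaging over $h$ gives $s_{t+1}\le s_t+\frac\sigma n\eta_{i,t}$, and summing over $t$ completes the proof of Theorem \ref{thm:convex}. \qed

\subsection{Proof of Corollary \ref{cor:gen}}

The first bound is immediate from Theorems \ref{thm:gen} and \ref{thm:convex}. For SCAFFOLD, the inequality $\sum_{r=t+1}^{T-1}\frac1{r+1}\le\log\frac T{t+1}$ gives $\Gamma_t\le(T/(t+1))^c$. Also $\gamma^1_t\le3c/(2\beta(t+1))$. Hence
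\[
\sum_{t=0}^{T-1}\Gamma_t\gamma^1_t\le\frac{3c\,T^c}{2\beta}\sum_{r\ge1}r^{-1-c}\le\frac{3(1+c)}{2\beta}\,T^c,
\]
and the same two theorems give the second bound. \qed

\section{Generalization Bounds for Non-convex Losses}\label{apx:nonconvex}

Keep the notation of Appendix \ref{apx:convex}; the relations \eqref{eq:basic} did not use convexity. For $\mu>0$ put $u_t=s_t+\sigma/(\mu n)$, so that $u_0=\sigma/(\mu n)$. By Theorem \ref{thm:gen} and \eqref{eq:basic}, we have $|\gen|\le\sqrt2\,L\max_{i,j}u_T$. To prove Theorem \ref{thm:nonconvex}, we bound the factor by which $u_t$ grows in one round.

\subsection{Analysis for FedAvg and SCAFFOLD under non-convex losses}

Take $\mu=\beta$ and fix a round $t$. As in Appendix \ref{apx:convex}, Lemma \ref{lem:key} gives
\[
s(\theta_{h,k+1})\le(1+\beta\alpha_{h,k})\,s(\theta_{h,k})+\alpha_{h,k}b_h,
\]
where $b_h=\nu_h$ for FedAvg and $b_h=2\beta s_t+2\nu_h+\sigma/n$ for SCAFFOLD. Each local step thus multiplies $s(\theta_{h,k})+b_h/\beta$ by at most $e^{\beta\alpha_{h,k}}$. With $a_t=1/(24(t+1))$, it follows that
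\[
s(\theta^h_{t+1})\le s_t+(e^{a_t}-1)(s_t+b_h/\beta).
\]
Now $\sum_hp_h(s_t+b_h/\beta)=q\,u_t$, where $q=1$ for FedAvg and $q=3$ for SCAFFOLD. Averaging over $h$ and using Bernoulli's inequality,
\[
u_{t+1}\le\big(1+q(e^{a_t}-1)\big)u_t\le e^{qa_t}u_t .
\]
Since $\sum_{t<T}a_t\le(1+\log T)/24$, we obtain $u_T\le(eT)^{q/24}\sigma/(\beta n)$. \qed

\subsection{Analysis for FedProx under non-convex losses}

Let $\delta_t=\min\{\delta,c/t\}$. Since $\mu\eta_{h,t}\le\delta_t<1$, problem \eqref{eq:fedprox} is strongly convex, and its unique solution satisfies \eqref{eq:implicit}. Applying $s$ and \eqref{eq:step} now gives $(1-\mu\eta)s(Y)\le s_t+\eta\nu_h$, or equivalently
\[
s(Y)+\frac{\nu_h}\mu\le\frac{s_t+\nu_h/\mu}{1-\mu\eta}.
\]
Averaging over $h$ yields $u_{t+1}\le u_t/(1-\delta_t)$. Finally,
\[
\sum_{t<T}\log\frac1{1-\delta_t}
\le\sum_{t<T}\Big(\delta_t+\frac{\delta_t^2}{1-\delta}\Big)
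\le c\log T+c+\delta+\frac{\delta^2+2c^2}{1-\delta}.
\]
Hence $u_T$ is at most $T^c\sigma/(\mu n)$ times a constant that depends only on $c$ and $\delta$. This completes the proof of Theorem \ref{thm:nonconvex}. \qed

\end{document}
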